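# SHARP LIMITS ON THE REDUCTION OF THE PENALTY PARAMETER IN A QUASI-NEWTON $L_2$-PENALTY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-Newton $L_2$-penalty method of Coleman and Yuan replaces its penalty parameter $\mu$ by $\max\{\mu^\tau,\rho\|Z^T\nabla f\|^2\}$, with $\tau=6/5$. We determine how far this exponent can be raised. Under their boundedness and rank assumptions, all limit points are stationary if $\tau<4$. A run that converges to a nondegenerate minimizer of a $C^3$ problem does so Q-superlinearly if $\tau<8/3$. The range grows to $\tau<3$ if the penalty function is never allowed to exceed its starting value along a step. Examples with two or three variables, fixed line search constants and suitably chosen admissible step lengths show that each statement fails at its threshold and beyond. For $\tau\ge3$, convergence can be sublinear even for a quadratic objective on an ellipse.

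## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$. Coleman and Yuan [6] solve it by descent on the penalty function $p_\mu=f+\|c\|^2/(2\mu)$. Each iteration takes at most one Newton step toward the constraints, followed by a reduced BFGS step along a curve that follows a level set of $c$. When $c$ and the reduced gradient $g$ are small enough, the parameter is reduced by the rule

$$\mu:=\max\{\mu^\tau,\ \rho\|g\|^2\},\qquad \tau=6/5. \tag{1.2}$$

Their global and local analyses both depend on the lower bound $\mu^\tau$. We ask whether this bound is needed, and how large $\tau$ may be. Table 1 gives the answer. The first row assumes bounded iterates, uniformly full rank, and bounded Hessian approximations with bounded inverses. The other rows concern runs converging to a nondegenerate minimizer. A search is called *confined* if $p_\mu$ never exceeds its starting value along the accepted arc.

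| conclusion | line search | holds for | can fail for |
|---|---|---|---|
| limit points are stationary | Wolfe, confined or not | $1<\tau<4$ | every $\tau\ge4$ |
| unit steps, Q-superlinear rate | Wolfe | $1<\tau<8/3$ | every $\tau\ge8/3$ |
| unit steps, Q-superlinear rate | confined Wolfe | $1<\tau<3$ | every $\tau\ge3$ |

Table 1: *The three thresholds*

The thresholds have a common cause. Just after a reduction, $\|c\|$ may be of order $\mu^{1/\tau}$. One Newton step then leaves a penalty term of order $\mu^{4/\tau-1}$, and the curved search can exchange this term for an increase in $f$.

The closest earlier work is [6] and its continuation [5]. The local analysis in [6] assumes an upper bound on the Hessian approximations and is carried out for unit steps. Our Theorem 4.1 needs neither hypothesis. For penalty methods with exact second derivatives, Gould [9] and Dussault [8] justify superlinear reductions of $\mu$ with exponents below 2. Those are sufficient conditions for different algorithms. Goyens and Grapiglia [10] study the complexity of quadratic penalty methods.

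Byrd [2] and Yuan [11] give examples in which reduced Hessian methods converge only two-step superlinearly, for reasons unrelated to a penalty parameter. Our positive results use the BFGS theory of Byrd and Nocedal [3]. Building a bad run by selecting among Wolfe steps is a device familiar from Dai [7]. Brooks [1] observed numerically that corrected steps can need a polynomial number of iterations in narrow curved valleys, an effect that enters our sublinear example.

Section 2 states the algorithm. Global convergence is proved in section 3 and superlinear convergence in section 4. Section 5 contains the examples, and section 6 some concluding remarks.

## 2. Algorithm

Let $A=\nabla c\in\Re^{n\times m}$, and let the columns of $Z$ be an orthonormal basis of the null space of $A^T$. Put

$$W=A(A^TA)^{-1},\quad g=Z^T\nabla f,\quad \lambda=-W^T\nabla f,\quad \Lambda=\max\{\|\lambda\|/\sigma,1\}.$$

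The constants satisfy $0<\sigma<1-1/\sqrt2$, $\sigma<\omega<1$, $0<\rho<1$ and $\tau>1$. The following is Algorithm 2.1 of [6], written with one iteration index and a general exponent.

**Algorithm 2.1.** Choose $x_0$, a positive definite $B_0$ and $\mu\in(0,1)$. For $k=0,1,\dots$ perform three steps.

1. *Reduction.* While
$$\|g(x_k)\|^2\le\mu\quad\text{and}\quad\|c(x_k)\|\le\Lambda(x_k)\mu, \tag{2.1}$$
set $\mu:=\max\{\mu^\tau,\rho\|g(x_k)\|^2\}$. Call the final value $\mu_k$.

2. *Vertical step.* If $\|c(x_k)\|\le\Lambda(x_k)\mu_k$, set $x_k^+=x_k$. Otherwise set $x_k^+=x_k-\beta_kW(x_k)c(x_k)$. Here $\beta_k$ is found by backtracking from 1, with factors in a fixed compact subinterval of $(0,1)$, until the Armijo condition with constant $\sigma$ holds for $p_{\mu_k}$.

3. *Horizontal step.* With $Z$ and $W$ evaluated at $x_k^+$, let
$$u(h)=x_k^++Zh+W[c(x_k^+)-c(x_k^++Zh)],\qquad \phi(h)=p_{\mu_k}(u(h)).$$
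Set $d_k=-B_k^{-1}g(x_k^+)$ and choose $h_k=\alpha_kd_k$, $\alpha_k>0$, so that
$$\phi(h_k)\le\phi(0)+\sigma\nabla\phi(0)^Th_k, \tag{2.2}$$
$$\nabla\phi(h_k)^Th_k\ge\omega\nabla\phi(0)^Th_k. \tag{2.3}$$
Take $\alpha_k=1$ whenever it is acceptable. Set $x_{k+1}=u(h_k)$, $y_k=\nabla\phi(h_k)-\nabla\phi(0)$ and
$$B_{k+1}=B_k-\frac{B_kh_kh_k^TB_k}{h_k^TB_kh_k}+\frac{y_ky_k^T}{y_k^Th_k}.$$
If $d_k=0$, then $h_k=0$ and $B_k$ is kept.

A *confined* search adds the acceptance condition

$$\phi(\alpha d_k)\le\phi(0)\quad\text{for }0\le\alpha\le\alpha_k. \tag{2.4}$$

If $\phi$ is bounded below, the smallest step satisfying (2.3) also satisfies (2.2) and (2.4).

We consider infinite runs, so no iterate is stationary. We write $g_k,c_k$ for values at $x_k$ and $g_k^+,c_k^+$ for values at $x_k^+$. Note that $\nabla\phi(0)=g_k^+$. The letters $\kappa$ and $K$ denote positive constants that may change from line to line. We write $a\asymp b$ if $\kappa b\le a\le Kb$, and $a\sim b$ if $a/b\to1$.

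A *stage* is a maximal set of iterations with the same $\mu_k$. Each reduction multiplies $\mu$ by at most a fixed number less than 1. If a reduction occurs at iteration $k$ and $\nu$ is the last value that passes (2.1), then

$$\|c_k\|\le\Lambda(x_k)\nu,\qquad \nu^\tau\le\mu_k\le\nu,\qquad \|g_k\|^2\le\mu_k/\rho. \tag{2.5}$$

The next lemma is essentially Lemmas 3.1 and 4.13 of [6]. We include the proof to show that it does not involve $\tau$.

**LEMMA 2.1.** *Suppose that $x_k$ and the vertical trial points lie in a convex set on which $W$, $f$, $c$ and the first two derivatives of $f$ and $c$ are bounded. Then a vertical step decreases $p_{\mu_k}$ by at least $\kappa\|c_k\|^2/\mu_k$. If $\mu_k+\|c_k\|$ is small enough, then $\beta_k=1$ and $\|c_k^+\|\le K\|c_k\|^2$.*

*Proof.* Drop the index. Since $\|c\|>\Lambda\mu$, the slope of $p_\mu$ along $-Wc$ is
$$\Delta=\lambda^Tc-\|c\|^2/\mu\le-(1-\sigma)\|c\|^2/\mu.$$
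For $0<\beta\le1$ we have $\|c(x-\beta Wc)\|\le(1-\beta)\|c\|+K\beta^2\|c\|^2$. Hence
$$p_\mu(x-\beta Wc)-p_\mu(x)\le\beta\Delta+\frac{\beta^2\|c\|^2}{2\mu}\bigl(1+K(\mu+\|c\|)\bigr).$$
The Armijo condition therefore holds when $\beta(1+K(\mu+\|c\|))\le2(1-\sigma)^2$. Both claims follow, because $2(1-\sigma)^2>1$. ∎

## 3. Global Convergence

We use Assumptions 3.1 and 3.2 of [6] in the following form.

**ASSUMPTION 3.1.** *The iterates and trial points lie in a compact convex set $D$. The functions $f$ and $c$ are $C^2$ near $D$, and $A$ has full column rank on $D$. The sequences $\|B_k\|$ and $\|B_k^{-1}\|$ are bounded.*

The proof in [6] sums the increases of the penalty function caused by the reductions, which works for $\tau<2$. Measuring the increases after the vertical step doubles this range.

**THEOREM 3.1.** *Suppose Assumption 3.1 holds and $1<\tau<4$. Then $g_k\to0$ and $c_k\to0$.*

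*Proof.* By (2.3) and the secant equation,
$$(1-\omega)|h_k^Tg_k^+|\le y_k^Th_k=h_k^TB_{k+1}h_k\le K\|h_k\|^2.$$
The matrix bounds also give $|h_k^Tg_k^+|\ge\kappa\|h_k\|\|g_k^+\|$. Thus $\|h_k\|\ge\kappa\|g_k^+\|$, and by (2.2) the horizontal step decreases $p_{\mu_k}$ by at least $\kappa\|g_k^+\|^2$.

Test (2.1) fails for $\mu_k$, so Lemma 2.1 shows that each iteration decreases $p_{\mu_k}$ by at least $\kappa\mu_k$. Every stage is therefore finite, and $\mu_k\to0$.

Let $P_k=p_{\mu_k}(x_k^+)$. Let $\chi_k=1$ if iteration $k$ has a vertical step, and $\chi_k=0$ otherwise. If there is no reduction at iteration $k$, then
$$P_k\le P_{k-1}-\kappa\|g_{k-1}^+\|^2-\kappa\chi_k\|c_k\|^2/\mu_k. \tag{3.1}$$

If there is a reduction and $k$ is large, (2.5) and Lemma 2.1 give $\|x_k^+-x_k\|\le K\nu$ and $\|c_k^+\|\le K\max\{\nu^2,\mu_k\}$. Hence
$$P_k\le f(x_k)+K(\nu+\nu^{4-\tau})\le P_{k-1}-\kappa\|g_{k-1}^+\|^2+K(\nu+\nu^{4-\tau}). \tag{3.2}$$

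The values $\nu$ decrease at least geometrically, so the last terms in (3.2) have a finite sum. Since $P_k$ is bounded below, $g_k^+\to0$, and $\chi_kc_k\to0$ along the iterations without a reduction. At the remaining iterations $\|c_k\|\le K\mu_{k-1}$. Thus $c_k\to0$. Finally, $\|g_k\|\le\|g_k^+\|+K\|c_k\|\to0$. ∎

## 4. Local Superlinear Convergence

Lemma 4.1 bounds the iterates of a stage by powers of $\mu$. Lemma 4.2 shows that the errors in the secant pairs are summable. The rate then follows in Theorem 4.1.

**ASSUMPTION 4.1.** *The iterates converge to a stationary point $x_*$. Near $x_*$, the functions $f$ and $c$ are $C^3$, $A$ has full column rank, and $Z$ is Lipschitz continuous. With $L=f+\lambda(x_*)^Tc$, the matrix $H_*=Z(x_*)^T\nabla^2L(x_*)Z(x_*)$ is positive definite.*

Under this assumption (2.1) forces $\mu_k\to0$. Also $x_k^+\to x_*$, and $h_k=Z(x_k^+)^T(x_{k+1}-x_k^+)\to0$.

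Write $e(x)=\|x-x_*\|$. Since $g=Z^T\nabla L$,
$$g(x)=Z(x_*)^T\nabla^2L(x_*)(x-x_*)+O(e(x)^2),\qquad e(x)\asymp\|g(x)\|+\|c(x)\|. \tag{4.1}$$
For large $K$ we have $L(x)-f(x_*)+K\|c(x)\|^2\asymp e(x)^2$ near $x_*$. Moreover $|\lambda(x_*)^Tc|\le\|c\|^2/(4\mu)+\mu\|\lambda(x_*)\|^2$. Hence, for small $\mu$ and $e(x)$,
$$\Phi_\mu(x):=p_\mu(x)-f(x_*)+(1+\|\lambda(x_*)\|^2)\mu\ \asymp\ e(x)^2+\frac{\|c(x)\|^2}{\mu}+\mu. \tag{4.2}$$

At $h=0$ the first two derivatives of $c\circ u$ vanish, and the Hessian of $f\circ u$ is the reduced Hessian of the Lagrangian [6, (2.3), (2.5)]. Consequently
$$c(u(h))=c_k^++O(\|h\|^3),\qquad \nabla_hc(u(h))=O(\|h\|^2), \tag{4.3}$$
$$\nabla_hf(u(h))=g_k^++H_*h+O\bigl((e(x_k^+)+\|h\|)\|h\|\bigr). \tag{4.4}$$

**ASSUMPTION 4.2.** *One of the following holds.*

*(a) $1<\tau<8/3$.*

*(b) $1<\tau<3$, and either the search is confined or $\alpha_k\|B_k^{-1}\|$ is bounded.*

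**LEMMA 4.1.** *Under Assumptions 4.1 and 4.2 there are $\theta>0$ and $\eta>1/4$, with $2\theta+\eta>1$, such that for all large $k$*
$$\|c_k^+\|\le K\mu_k^{2\theta},\qquad e(x_k^+)+e(x_{k+1})\le K\mu_k^\eta. \tag{4.5}$$

*Proof.* Choose $\theta\le1/\tau$ with $3/8<\theta<1/2$ in case (a) and $1/3<\theta<1/2$ in case (b). Let $k$ be the first iteration of a late stage, with parameter $\mu$. By (2.5), (4.1) and Lemma 2.1,
$$e(x_k^+)\le K\mu^\theta,\qquad\|c_k^+\|\le K\mu^{2\theta}.$$

In case (a), (4.2) gives $\Phi_\mu(x_k^+)\le K\mu^{4\theta-1}$. The function $\Phi_\mu$ does not increase during the stage. So (4.2) yields (4.5) for the whole stage with $\eta=2\theta-1/2$. Both required inequalities reduce to $\theta>3/8$.

In case (b) we first show that $\|h_k\|\le K\mu^\theta$. This is immediate if $\alpha_k\|B_k^{-1}\|$ is bounded. For a confined search, take $\|h\|=M\mu^\theta$ with $M$ fixed. By (4.3) and (4.4),
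$$\phi(h)-\phi(0)\ge\mu^{2\theta}\bigl(-KM+\kappa M^2-KM^3\mu^{3\theta-1}\bigr).$$
This is positive if $M$ is large and $\mu$ is then small. By (2.4), $\|h_k\|<M\mu^\theta$.

It follows that $e(x_{k+1})\le K\mu^\theta$ and $\|c_{k+1}\|\le K\mu^{2\theta}$. If the stage continues, then $\|c_{k+1}^+\|\le K\max\{\mu^{4\theta},\mu\}=K\mu$, so $\Phi_\mu(x_{k+1}^+)\le K\mu^{2\theta}$. All later points of the stage satisfy $e\le K\mu^\theta$ and $\|c\|\le K\mu^{\theta+1/2}\le K\mu^{2\theta}$. Thus (4.5) holds with $\eta=\theta$. ∎

Put $\delta=\min\{\eta,\ 2\theta+\eta-1,\ 4\eta-1\}>0$. Combining (4.3)–(4.5) gives
$$\nabla\phi(h)=g_k^++H_*h+O(\mu_k^\delta\|h\|)\qquad\text{for }\|h\|=O(\mu_k^\eta). \tag{4.6}$$
In particular, $\|y_k-H_*h_k\|\le K\mu_k^\delta\|h_k\|$.

We use two results of Byrd and Nocedal [3, Theorems 2.1 and 3.2]. They hold for any sequence of BFGS updates of a positive definite matrix with $y_k^Th_k>0$.

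* **(B1)** If $y_k^Th_k\ge\kappa\|h_k\|^2$ and $\|y_k\|^2\le Ky_k^Th_k$, there is $\kappa'>0$ such that, for every $j$, at least half of the first $j$ indices satisfy $h_k^TB_kh_k\ge\kappa'\|h_k\|\|B_kh_k\|$.
* **(B2)** If $H_*$ is symmetric positive definite and $\sum\|y_k-H_*h_k\|/\|h_k\|<\infty$, then $B_k$ and $B_k^{-1}$ are bounded and $\|(B_k-H_*)h_k\|/\|h_k\|\to0$.

**LEMMA 4.2.** *Under Assumptions 4.1 and 4.2, $\sum_k\mu_k^\delta<\infty$.*

*Proof.* By (4.6), (B1) applies to the nonzero steps from some index on. Call an iteration *good* if $h_k=0$ or if it satisfies the inequality in (B1). Since $y_k^Th_k\le K\|h_k\|^2$, the argument in Theorem 3.1 shows that a good iteration decreases $\Phi_{\mu_k}$ by at least $\kappa E_k$, where
$$E_k=\|g_k^+\|^2+\chi_k\|c_k\|^2/\mu_k.$$

We claim that $\Phi_{\mu_k}(x_k)\le KE_k$. If $\chi_k=0$, then $\|c_k\|\le K\mu_k$ and $\mu_k<\|g_k^+\|^2$. If $\chi_k=1$, then $\mu_k<\|c_k\|^2/\mu_k$ and $\|g_k\|\le\|g_k^+\|+K\|c_k\|$. In both cases the claim follows from (4.1) and (4.2).

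A good iteration therefore reduces $\Phi_\mu$ by a fixed factor. Since $\kappa\mu\le\Phi_\mu\le K/\mu$, a stage contains $O(\log(1/\mu))$ good iterations. There are $O(\log(1/\mu_k))$ stages up to iteration $k$. By (B1), $k\le K\log^2(1/\mu_k)$ for large $k$. Hence $\mu_k\le\exp(-\kappa\sqrt k)$, and the series converges. ∎

**THEOREM 4.1.** *Under Assumptions 4.1 and 4.2, the matrices $B_k$ and $B_k^{-1}$ are bounded, unit steps are taken for all large $k$, and $x_k\to x_*$ Q-superlinearly.*

*Proof.* Lemma 4.2 and (B2) give the matrix bounds and $g_k^+=-H_*d_k+o(\|d_k\|)$. Thus $\|d_k\|=O(\mu_k^\eta)$, and (4.6) yields
$$\nabla\phi(\alpha d_k)^Td_k=(\alpha-1)d_k^TH_*d_k+o(\|d_k\|^2)$$
uniformly for $0\le\alpha\le1$. Since $\sigma<1/2$, the unit step satisfies (2.2)–(2.4) for large $k$. Lemma 2.1 gives $\beta_k=1$.

Next, $\|c_k^+\|=O(e(x_k)^2)$. This follows from Lemma 2.1 if there is a vertical step, and from $\|c_k\|\le K\mu_k<K\|g_k\|^2$ if there is none. Since $\|d_k\|=O(e(x_k))$, (4.1) and (4.3) give
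$$c_{k+1}=O(e(x_k)^2),\qquad g_{k+1}=g_k^++H_*d_k+O(e(x_k)^2)=o(e(x_k)).$$
By (4.1), $e(x_{k+1})=o(e(x_k))$. ∎

## 5. Counterexamples

Throughout this section $\sigma=1/10$, $\omega=1/4$, and $\rho\in(0,1)$ is arbitrary. Theorems 5.1, 5.2 and 5.3 show that the thresholds $4$, $8/3$ and $3$ are sharp. Lemma 5.1 and Theorem 5.4 give the sublinear example.

Each construction describes a state at the start of a stage. We show that, if $\mu$ is small, the stage can end in a state of the same kind with a much smaller parameter. Induction then gives an infinite run. All $o(1)$ terms refer to $\mu\to0$ and are uniform over the states described.

We write $x=(s,v)$ with $v\in\Re$. There is one constraint, and it is quadratic. Let $Q$ denote both its homogeneous quadratic part and the associated symmetric bilinear form. A unit vertical step gives $c^+=c^2Q(W)$. Along the curve,
$$u(h)=x^++Zh-Q(Zh)W,\qquad c(u(h))=c^+-2Q(Zh)Q(Zh,W)+Q(Zh)^2Q(W). \tag{5.1}$$
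At all iterates below, $\lambda$ and $c$ are small. Hence $\Lambda=1$ and every vertical step has $\beta_k=1$.

**THEOREM 5.1.** *Let $\tau\ge4$. The problem*
$$\text{minimize } s^4/5\quad\text{subject to } v(1-s+v)=0$$
*has a run with confined steps that satisfies Assumption 3.1 and has the nonstationary limit point $(1/2,0)$.*

*Proof.* On $D=[-4,\frac34]\times[-\frac1{16},\frac1{16}]$ we have $\nabla c\ne0$ and $|v|\asymp|c|$. Take $Z=(1,v/(1-s))^T+O(v^2)$. A vertical step changes $s$ by $O(c^2)$ and gives $c^+\sim c^2/(1-s)^2$. By (5.1), for bounded $h$ the curve changes $s$ by $(1+o(1))h$, and
$$c(u(h))=c^+\bigl[1-(1+o(1))h^3/(1-s)^3\bigr].$$
These expressions are polynomials in $h$, so the estimates can be differentiated.

The state is
$$s<0,\qquad c>0,\qquad \mu=\rho g^2=\tfrac{15}2c^4,\qquad \tfrac16\le B\le\tfrac14.$$
In this state $|s|\asymp\mu^{1/6}$.

*First iteration.* After the vertical step, $s$ is still negative and $(c^+)^2/(2\mu)\to1/15$. The unit step is positive and of order $|s|^3$. Over this step the slope of $f\circ u$ changes by a factor $1+o(1)$, and the penalty term has negative slope. So the unit step violates (2.3).

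Because $s<0$, for $0<h\le1/2$ we have
$$\phi(h)-\phi(0)\le\tfrac1{15}h^3\bigl(3h-2+h^3+o(1)\bigr)<0.$$
Also $g^+\to0$ and $\phi'(1/2)\to1/80$. Thus $h=1/2$ satisfies (2.2)–(2.4). It gives $s\to1/2$, $B\to1/40$ and $c\sim\frac78(2\mu/15)^{1/2}$.

*Second iteration.* No reduction occurs, and the vertical step gives $c^+\sim\frac{49}{120}\mu$. Hence $\phi(h)\to(\frac12+h)^4/5$ in $C^1$ on bounded intervals. The unit step tends to $-4$ and violates (2.2). All steps near $-1/2$ satisfy (2.2)–(2.4).

By the intermediate value theorem, some $h=-\frac12+o(1)$ ends at a point where $g<0$ and $\rho g^2=\frac{15}2c^4$. At this point $c\sim\frac{49}{60}\mu$ and $B\to1/5$, so (2.1) holds. Since $\frac{15}2(\frac{49}{60})^4>1$, we have $\rho g^2\ge\mu^4\ge\mu^\tau$. The new parameter is therefore $\rho g^2$, and the state is restored. ∎

The remaining examples have the form
$$f=\tfrac12\|s-wv\|^2,\qquad c=v+\gamma v^2+v\,\ell(s)+q(s), \tag{5.2}$$
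where $\gamma>0$, $\ell$ is linear and $q$ is a quadratic form. Let $Z$ be smooth with $Z(0)=[I\ \ 0]^T$. The origin is a minimizer with $H_*=I$, and the linear part of $g$ is $s-wv$.

A vertical step gives
$$c^+=\gamma c^2(1+O(\|x\|)),\qquad g^+=g+wc+O(|c|\|x\|). \tag{5.3}$$
Put $T(h)=-\ell(h)q(h)$ and $\varepsilon=\|x^+\|+\|h\|$. By (5.1) and (4.4),
$$\begin{aligned}
g(u(h))&=g^++h+O(\varepsilon\|h\|), & \nabla_hf(u(h))&=g^++h+O(\varepsilon\|h\|),\\
c(u(h))&=c^++T(h)+O(\varepsilon\|h\|^3), & \nabla_hc(u(h))&=\nabla T(h)+O(\varepsilon\|h\|^2).
\end{aligned} \tag{5.4}$$

Call a step *short* if $|c^+|\|h\|+\|h\|^4=o(\mu)$. For short steps, $\nabla\phi(h)=g^++h+o(\|h\|)$. Substitution in (2.2)–(2.4) gives two facts.

* **(S1)** A short unit step $d$ with $d^TBd\ge\frac32\|d\|^2$ violates (2.3).
* **(S2)** A short step with $\|h+g^+\|\le\frac1{10}\|g^+\|$ satisfies (2.2)–(2.4), and $y=h+o(\|h\|)$.

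**THEOREM 5.2.** *Let $\tau\ge8/3$. The problem*
$$\text{minimize }\tfrac12(s_1^2+s_2^2)\quad\text{subject to }\ v+5v^2+\frac{s_1v}{3\sqrt3}+5s_1^2+9s_2^2=0$$
*has a run that satisfies Assumptions 3.1 and 4.1 with $x_*=0$, rejects every unit horizontal step, and has $\|x_{3j+1}\|\asymp\|x_{3j}\|^{2/3}$.*

*Proof.* In polar coordinates $T=-r^3G(\vartheta)$, where
$$G(\vartheta)=\frac{6\cos\vartheta-\cos3\vartheta}{3\sqrt3}.$$
At $\vartheta=\pm\pi/6$ we have $G=1$, $G'=0$ and $G''=-1$. In the directions perpendicular to these two, $|G|=4/(3\sqrt3)$. Let $R=(3/4)^{1/4}$, and let $\eta_0>0$ be a constant fixed below.

The state consists of three conditions, for one of the two choices of sign.

(i) $\mu=\rho\|g\|^2=(5Rc^2)^{4/3}$.

(ii) The polar angle of $-B^{-1}g$ is $\pm\pi/6+\eta_0\mu^{1/12}$.

(iii) $B$ lies in a small fixed neighborhood of $I+\frac94zz^T$, where $z$ is the unit vector at angle $\mp\pi/6$.

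A stage takes three iterations and reverses the sign. Test (2.1) fails at the two intermediate iterates, because there $\|g\|\ge\kappa\mu^{1/3}$.

*First iteration.* Here $\|x\|\asymp|c|\asymp\mu^{3/8}$. By (5.3), $c^+\sim\mu^{3/4}/R$ and $g^+=g+O(\mu^{1/4}\|g\|)$. So the angle of $d$ is $\pm\pi/6+\psi$ with $\psi\sim\eta_0\mu^{1/12}$. For the rest of the stage we use the positively oriented orthonormal basis $(e_1,e_2)$ with $e_1=d/\|d\|$.

By (iii), $B_{11}$ is close to $25/16$, and $b:=\det B/B_{11}$ is close to $52/25$. The unit step is short, so (S1) rejects it.

For bounded $\xi$, (5.4) gives
$$\nabla\phi(\mu^{1/4}\xi)=g^++\mu^{1/4}\bigl[\xi+(\mu^{-3/4}c^++T(\xi))\nabla T(\xi)+O(\mu^{1/4})\bigr]. \tag{5.5}$$
Take $h=\mu^{1/4}Re_1$. Then
$$\phi(h)-\phi(0)\sim-\tfrac18R^2\mu^{1/2},\qquad \nabla\phi(h)^Th\sim\tfrac14R^2\mu^{1/2},\qquad h^Tg^+=O(\mu^{3/4}).$$
Hence (2.2) and (2.3) hold. The new iterate has norm of order $\mu^{1/4}$, which is the asserted growth of the error.

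The $e_2$ component of $\nabla T(Re_1)$ is $(1+o(1))R^2\psi$. Since $\mu^{1/4}=o(\psi)$, (5.5) and the BFGS formula show that the updated matrix has
$$B_{11}\sim\tfrac14,\qquad B_{12}\sim\tfrac14\psi,\qquad B_{22}\sim b.$$

*Second iteration.* The vertical step gives $c^+=O(\mu^{3/2})$ and $g^+=\mu^{1/4}Re_1+O(\mu^{1/2})$. The search direction is a positive multiple of $-e_1+(1+o(1))\frac{\psi}{4b}e_2$. A step of length $\mu^{1/4}r$ changes $\phi$ by
$$\mu^{1/2}\bigl(-Rr+\tfrac12r^2+\tfrac12r^6+o(1)\bigr),$$
and this expansion holds in $C^1$ for bounded $r$. The unit step has $r\sim4R$ and violates (2.2). At $r=R$ the polynomial equals $-R^2/8<-\sigma R^2$ and has positive slope. So steps with $r=R+o(1)$ are acceptable.

Take the step whose $e_1$ component is $-\mu^{1/4}R+a\mu^{1/3}$, where $a$ is a bounded parameter. It leads to
$$g=\mu^{1/3}(ae_1+\zeta e_2+o(1)),\qquad \zeta=\frac{R\eta_0}{4b},\qquad B=\operatorname{diag}(\tfrac{13}4,b)+o(1).$$
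Fix $\eta_0$ so that $4\zeta^3/(3\sqrt3)=3/4$ when $b=52/25$.

*Third iteration.* The vertical step gives $c^+=O(\mu^{3/2})$ and preserves the expansion of $g$. Steps of order $\mu^{1/3}$ are short, so (S1) rejects the unit step.

Let $(a,\alpha)$ range over a small fixed rectangle centered at $(0,b)$. By (S2), the step length $\alpha$ is acceptable. The resulting values $g'$, $c'$ and $B'$ depend continuously on $(a,\alpha)$. By (5.4) they satisfy $\mu/2\le|c'|\le\mu$ and
$$\mu^{-1/3}g'=a\bigl(1-\tfrac4{13}\alpha\bigr)e_1+\zeta\bigl(1-\alpha/b\bigr)e_2+o(1). \tag{5.6}$$

Put $\mu'=(5Rc'^2)^{4/3}$. Since $5R/4>1$, we have $\mu'\ge\mu^{8/3}\ge\mu^\tau$. Let $\hat g$ be the vector with $\rho\|\hat g\|^2=\mu'$ for which $-(B')^{-1}\hat g$ has polar angle $\mp\pi/6+\eta_0(\mu')^{1/12}$. It is continuous in $(a,\alpha)$ and has size $O(\mu^{4/3})$.

By (5.6), each component of $g'-\hat g$ has opposite signs on the corresponding pair of opposite sides of the rectangle. The Poincaré–Miranda theorem gives a point where $g'=\hat g$, and (5.6) shows that this point is $(0,b)+o(1)$. The last step is then asymptotically parallel to $e_2$, so $B'=\operatorname{diag}(\frac{13}4,1)+o(1)$.

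Test (2.1) now holds, and the parameter becomes $\mu'$. Conditions (i)–(iii) are restored with the opposite sign. All the matrices displayed are uniformly bounded and uniformly positive definite. ∎

The first step of each stage in this run passes over a rise of the penalty function. When $\tau\ge3$, no such step is needed. The last two examples use the ellipse
$$c(s,v)=v+v^2-sv+s^2=0, \tag{5.7}$$
for which $\gamma=1$ and $T(h)=h^3$.

**THEOREM 5.3.** *Let $\tau\ge3$. The problem of minimizing $\frac12(s+\frac52v)^2$ subject to (5.7) has a run with confined steps and bounded $\alpha_k$ that satisfies Assumptions 3.1 and 4.1, rejects every unit horizontal step, and does not converge Q-superlinearly.*

*Proof.* The state is $c=t>0$, $\mu=\rho g^2=\frac52t^3$ and $|B-1|\le\frac1{10}$. The vertical step gives $g^+\sim-\frac52t$ and $c^+\sim t^2$. By (5.4), in $C^1$ for bounded $\xi$,
$$\phi(\tfrac52t\xi)-\phi(0)=(\tfrac52t)^2\bigl(-\xi+\tfrac12\xi^2+\xi^3+o(1)\bigr).$$
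The unit step violates (2.2), whereas $\xi=1/2$ satisfies (2.2)–(2.4). This choice gives $g\sim-\frac54t$, $c\sim t^2$ and $B\sim\frac52$. The error is still of order $t$.

After the next vertical step $c^+\sim t^4$, so steps of order $t$ are short. By (S1) the unit step is rejected. By (S2) and the intermediate value theorem, an acceptable step $h\sim\frac54t$ ends at a point where $\rho g^2=\frac52c^3$. At this point $c\sim\frac{25}{32}\mu$ and $B\sim1$. Since $\frac52(\frac{25}{32})^3>1$, we have $\rho g^2\ge\mu^3\ge\mu^\tau$. The reduction therefore restores the state. ∎

Changing the sign of the coupling $w$ has a much larger effect. We first prove a lower bound that does not depend on the choice of step lengths or matrices.

**LEMMA 5.1.** *Let $\tau\ge3$, and minimize $\frac12(s-v)^2$ subject to (5.7). There are a neighborhood $U$ of the origin and $\kappa>0$ with the following property. Start with a sufficiently small parameter $\nu$ at a point $x_0\in U$ where*
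$$t:=c(x_0)\in[\tfrac34\nu,\nu],\qquad \rho g(x_0)^2\le\nu^\tau. \tag{5.8}$$
*Then $\|x_0\|\asymp t$, but every run that remains in $U$ satisfies*
$$\|x_k\|\ge\kappa t^{2/3}\qquad\text{for }1\le k\le\kappa t^{-(3\tau-8)/15}.$$
*This holds for all step lengths satisfying (2.2) and (2.3), and for arbitrary $B_k>0$.*

*Proof.* The parameter is reduced to $\mu=\nu^\tau$, so $t^3/\mu\ge27/64$. The vertical step gives $g^+\sim t$ and $c^+\sim t^2$. For $0\le r\le\frac12t^{2/3}$ we have $c(u(-r))\ge(\frac78+o(1))t^2$. By (5.4),
$$\frac{d}{dr}\phi(-r)\le-g^++(1+o(1))r-\frac{r^2}t\le-\bigl(\tfrac34+o(1)\bigr)t.$$
Thus (2.3) forces $|h_0|>\frac12t^{2/3}$.

If $U$ is small, $f\circ u$ is convex along each step and $|c(u(h))-c^+|\ge\frac12|h|^3$. A decrease of $\phi$ then implies $c(u(h))^2\le(c^+)^2+2\mu|g^+||h|$. Therefore
$$|h_k|\le K\bigl(|c_k^+|^{1/3}+(\mu|g_k^+|)^{1/5}\bigr). \tag{5.9}$$
For $k=0$ this gives $|g_1|\asymp t^{2/3}$ and $c_1=O(t^2)$.

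Put $\bar h=(\mu t^{2/3})^{1/5}$, so that $\mu\le\bar h^3$ and $\bar h=o(t^{2/3})$. As long as $\frac12|g_1|\le|g_k|\le2|g_1|$, no reduction occurs, and $|c_k^+|\le K(c_k^2+\mu)$. By (5.4) and (5.9), $|c_{k+1}|\le K(c_k^2+\bar h^3)$. Induction gives $|c_k|\le K(2^{-k}t^2+\bar h^3)$, and hence
$$|g_{k+1}-g_k|\le K(2^{-2k/3}t^{4/3}+\bar h).$$
Leaving the stated range therefore takes at least $\kappa t^{2/3}/\bar h\asymp t^{-(3\tau-8)/15}$ iterations. ∎

**THEOREM 5.4.** *Let $\tau\ge3$. The problem in Lemma 5.1 has a run with confined steps that satisfies Assumption 4.1 with $x_*=0$ and for which*
$$\limsup_{k\to\infty}\ k^{10/(3\tau-8)}\|x_k-x_*\|>0.$$
*In particular, the convergence is not R-linear.*

*Proof.* We show that (5.8), together with $B\ge1/2$, can recur at every stage, with all points of the stage of size $O(t^{2/3})$. Applying Lemma 5.1 to each stage then proves the theorem.

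*Leaving the solution.* The unit step is $O(t)$, so it is rejected, as shown in Lemma 5.1. Take the first $r_0$ with $c(u(-r_0))=0$. Then $r_0\sim t^{2/3}$. For $0<r\le r_0$ we have $c(u(-r))^2-(c^+)^2\le c^+(c(u(-r))-c^+)$. Hence
$$\phi(-r)-\phi(0)+\sigma g^+r\le-\bigl(\tfrac9{10}+o(1)\bigr)tr+\bigl(\tfrac12+o(1)\bigr)r^2-\bigl(\tfrac{27}{128}+o(1)\bigr)\frac{r^3}t<0.$$
The slope in $r$ at $r_0$ is positive, so (2.2)–(2.4) hold. The new point has $c=0$, $g\sim-t^{2/3}$ and $B\sim1$. Note that $|g|/\mu^{1/4}\to\infty$.

*A schedule for the return.* For $a\in[\frac75,\frac85]$, define $S_0=0$ and positive numbers $\xi_j,S_j$ by
$$aS_j=\xi_j+\xi_j^5,\qquad S_j-\xi_j=S_{j-1}.$$
Then $\xi_1^4=a-1$. The $\xi_j$ are uniquely determined, increasing in $j$ and continuous in $a$, and the ratios $\xi_{j+1}/\xi_j$ are uniformly bounded.

Since $S_j-S_{j-1}\sim(aS_j)^{1/5}$, we have $S_j\sim a^{1/4}(4j/5)^{5/4}$ as $j\to\infty$. So for large $j$, the ranges of $S_j$ and $S_{j+1}$ as functions of $a$ overlap. We can therefore choose $a$ and $N$ with $g=-\mu^{1/4}S_N$.

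*The return.* For $j=N,\dots,2$, take the step that ends with $g=-\mu^{1/4}S_{j-1}$. For $j=1$, end with $g=-(7\mu/8)^{1/3}$. By (5.3), (5.4) and induction, step $j$ has length $h\sim\mu^{1/4}\xi_j$ and starts with $c^+=O(h^6)$. Thus $c^+h/\mu=O(|g^+|h^2)=o(1)$. It follows that, for $\xi=O(\xi_j)$,
$$\mu^{-1/4}\phi'(\mu^{1/4}\xi)=-(1+o(1))S_j+(1+o(1))(\xi+3\xi^5). \tag{5.10}$$
The chosen step satisfies (2.2)–(2.4), because $\frac12(\xi_j+\xi_j^5)\le\frac45S_j$ and $\xi_j+3\xi_j^5\ge\frac75S_j$. It produces $B\sim1+3\xi_j^4$.

We must also check that the unit step is rejected. For $j=N$ we have $c^+=0$, so (5.10) holds up to $\xi=2S_N$. The unit step has $\xi\sim S_N$ and violates (2.2).

For $j<N$, the unit step has $\xi\sim\bar\xi:=S_j/(1+3\xi_{j+1}^4)$. Here $\bar\xi\le\xi_j/(3a-2)<\xi_j/2$, so
$$\frac{\bar\xi+3\bar\xi^5}{S_j}=\frac{1+3\bar\xi^4}{1+3\xi_{j+1}^4}\le\frac5{11}+\frac1{16}<\frac34.$$
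This violates (2.3). No reduction occurs during the return, since $g^2>\mu$ throughout.

*The last step.* After the next vertical step, $g^+\sim-(7\mu/8)^{1/3}$ and $c^+=O(\mu^{3/2})$. Also $B\sim3a-2\ge11/5$, so (S1) rejects the unit step. By (S2) we may take the step that ends with $g=0$. It gives $c\sim\frac78\mu$ and $B\sim1$. This is (5.8) with $\nu$ replaced by $\mu$. ∎

## 6. Discussion and Concluding Remarks

The local analysis in [6] keeps $\|c\|/\mu$ bounded along each horizontal step, and the exponent $6/5$ is what its estimates require for that purpose. Formula (4.6) needs only that $\|c\|\|h\|/\mu$ be small. This weaker requirement, together with measuring the penalty after the vertical step, gives the exact ranges. The counting of good iterations in Lemma 4.2 follows the approach of Byrd and Nocedal [3, 4] and removes the need to assume a bound on $B_k$.

The term $\mu^\tau$ cannot simply be deleted from (1.2). In Theorems 5.1–5.3 the maximum is always attained by $\rho\|g\|^2$, so the same runs occur under the rule $\mu:=\rho\|g\|^2$. These three runs also satisfy the matrix bounds assumed in [6]. The run in Theorem 5.4 does not: its $B_k$ become unbounded, although the iterates converge to a nondegenerate minimizer.

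The examples are worst-case statements for one admissible pair $(\sigma,\omega)$. The infinite runs use the freedom in the Wolfe conditions to make $g$ unusually small at the end of each stage, and we do not claim that a particular line search code will do this repeatedly. Lemma 5.1 needs no such selection. For $\tau\ge3$ it gives open sets of starting points, arbitrarily near the solution and with a matching initial parameter, from which every Wolfe search that stays nearby is delayed for a polynomial number of iterations.
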